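# Multiwinner Voting with Exact Quotas and Two Groups per Candidate: An $m^{-\varepsilon}$-Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $k$ out of $m$ candidates must meet a lower and an upper quota for each of several groups, and should maximize a monotone submodular score. Celis, Huang and Vishnoi gave an optimal algorithm when every candidate is in one group, and showed that feasibility is NP-hard with three. They left open the case of two. Recent work gives strong guarantees when the groups form two partitions. For arbitrary groups, the best polynomial-time guarantee we know of is $\Omega(1/\min\{k,\sqrt m\log m\})$.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $m^{-\varepsilon}$-approximation when every candidate is in at most two groups. It meets all quotas exactly and accesses the score through a value oracle. It follows from an $n^{-\varepsilon}$-approximation for maximizing a monotone submodular function over the perfect matchings of an arbitrary $n$-vertex graph.

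## 1 Introduction

Quotas are a common way to make an elected body representative. When they are fixed by statute, a committee that almost meets them cannot be seated. We therefore want algorithms that treat quotas as hard constraints and approximate only the score.

Celis, Huang and Vishnoi [4] showed that the difficulty depends on $\Delta$, the largest number of groups containing one candidate. For $\Delta=1$ the ratio $1-1/e$ is attainable. For $\Delta\ge3$ it is NP-hard to find any feasible committee. For $\Delta=2$ they solved linear scores by matching, but their algorithm for general submodular scores violates the quotas.

When $\Delta=2$, the groups are the vertices of a graph and the candidates are its edges. Two attributes, such as party and district, give a bipartite graph. Candidates who each have two fields of expertise give a general graph. Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [6] reduced the bipartite problem to finding a valuable walk in a directed graph. This uses the fact that a closed alternating walk splits into alternating cycles. In a general graph the walk can traverse an edge in both directions, and it need not contain any alternating cycle.

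This paper gives a polynomial-time algorithm for general graphs. Section 2 states the results, Section 5 proves the structural lemmas, and Section 6 presents the algorithm.

## 2 Our Contributions

**Model.** We are given $m$ candidates, groups $P_1,\dots,P_p$, integer quotas $\ell_i\le u_i$ and a size $k$. A committee $S$ is feasible if $|S|=k$ and $\ell_i\le|S\cap P_i|\le u_i$ for all $i$. The score is nonnegative, monotone and submodular. A value oracle returns it as a rational of polynomial length. Let $OPT$ be the best score of a feasible committee.

**Results.**

**Theorem 1 (Exact quotas, $\Delta\le2$).** For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given an instance with $\Delta\le2$, correctly reports infeasibility or returns a feasible committee of score at least $m^{-\varepsilon}\,OPT$.

**Theorem 2 (Perfect matchings).** For every fixed $\varepsilon>0$ there is a deterministic polynomial-time $n^{-\varepsilon}$-approximation for maximizing a nonnegative monotone submodular function, given by a value oracle, over the perfect matchings of an arbitrary $n$-vertex graph.

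| Group structure | Previous guarantee | This paper |
|---|---|---|
| $\Delta=1$ | $1-1/e$ [4] | |
| $\Delta=2$, two partitions | $\Omega(1/\log k)$ [1, 6] | |
| $\Delta=2$, arbitrary groups | $\Omega(1/\min\{k,\sqrt m\log m\})$, see Section 4 | $m^{-\varepsilon}$ |
| $\Delta\ge3$ | feasibility is NP-hard [4] | |

*Table 1: Polynomial-time guarantees with all quotas met exactly.*

**Techniques.** Local search, as in [6], reduces the problem to finding an alternating cycle with a high ratio of value to cost. We cut an optimal cycle recursively into pieces and solve each piece in its own region of the graph, so that the solutions cannot collide.

The difficulty is that a piece must also respect the regions of its $\Theta(\log n)$ ancestors. Remembering them all gives superpolynomially many subproblems. We show that they can be forgotten.

We choose the cycle so that no small part of it can be closed cheaply into a cycle of its own. Edmonds' duality then gives functions on the vertices that vary little along *every* cheap alternating path. Functions of this kind can be computed from a constant number of guessed edges, and their level sets serve as regions. Their small variation implies that few children leave their parent's region, even though no child knows that region.

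**Generality.** Theorem 1 applies to every score in the model, including the Chamberlin–Courant scores. It assumes nothing about the number of groups or the slack in the quotas. The exponent of the running time is exponential in $\mathrm{poly}(1/\varepsilon)$, so the algorithm is not practical.

## 3 Preliminaries

Let $G=(V,E)$ have at most $n$ vertices and a perfect matching $M$. Edges outside $M$ are *links*. Each link has an integer cost $w(e)\in[1,2n]$, and edges of $M$ cost $0$.

**Definition 3 (Systems).** An *arc* is an alternating path that begins and ends with edges of $M$. A single edge of $M$ is an arc. A *cycle* always means an alternating cycle. A *system* $Y$ is a vertex-disjoint union of arcs and cycles, and $\partial Y$ is the set of ends of its arcs. A *region* $X$ is the vertex set of a subset of $M$. We write $Y[X]$ for the system induced by $Y$ on $X$.

Every system costs at most $n^2$. Systems in $G[X]$ with ends $T$ correspond to perfect matchings of $G[X\setminus T]$, by symmetric difference with $M$ inside $X$. Weighted matching therefore finds a cheapest such system containing prescribed links. By testing the polynomially many possible ratios, it also finds a cycle $Z$ maximizing $|Z\cap A|/w(Z)$ for a given set $A$ of links.

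Let $d_Y\in\mathbb R^E$ be $+1$ on the links of $Y$, $-1$ on its $M$-edges, and $0$ elsewhere. We use two standard consequences of Edmonds' description of the perfect matching polytope [7, 14].

**Fact 4.**

1. The cone generated by the vectors $d_Z$, for cycles $Z$, consists of the vectors $d$ that are nonnegative on links, have $d(\delta(v))=0$ for all $v$, and have $d(\delta(U))\ge0$ whenever exactly one edge of $M$ leaves $U$.
2. Let $L$ be a length function that is zero on $M$ and has no negative cycle. Then the vertices can be placed at nodes of a tree $\mathcal T$ with positive edge lengths and metric $\mathrm{dist}$ so that, on every edge of the graph,
$$L(uv)=\pi(u)+\pi(v)+\mathrm{dist}(u,v)+r(uv).$$
Here $\pi\in\mathbb R^V$, $r\ge0$, and $r=0$ on $M$. Each edge of $\mathcal T$ separates the ends of exactly one edge of $M$, called its *base*.

The second statement is a laminar optimal dual solution, drawn as a tree.

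**Definition 5 (Gauges).** A *gauge* is a function $\varphi:V\to[0,1]$ that agrees on the two ends of each edge of $M$. Put
$$\mathrm{var}_\varphi(Y)=\sum_{uv\in Y}|\varphi(u)-\varphi(v)|,\qquad 
\|\varphi\|_B=\max_{Y}\frac{\mathrm{var}_\varphi(Y)}{1+|\partial Y|+w(Y)/B},$$
where the maximum is over all systems of $G$.

We have $\|\min(\varphi,\varphi')\|_B\le\|\varphi\|_B+\|\varphi'\|_B$ and $\|1-\varphi\|_B=\|\varphi\|_B$. Decreasing $B$ does not increase the norm.

A gauge of least norm with prescribed values on some edges of $M$ can be computed by the ellipsoid method [10]. To test whether $\|\varphi\|_B\le K$, give each link $uv$ the weight $|\varphi(u)-\varphi(v)|-Kw(uv)/B$. Add a link of weight $-2K$ between every two vertices, and check that no perfect matching weighs more than $K$.

**Definition 6 (Windows).** Fix $F>0$. A set $S$ of links is *sparse* in a graph if $|Z\cap S|\le w(Z)/F$ for every cycle $Z$. We call the elements of $S$ *sites*.

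A *window* for $S$ is an arc $W\supseteq S$ made of edges of $G$ and at most one additional *virtual* link, of integer cost in $[0,n^2]$. We require $S$ to be sparse in the graph $G^\dagger$ formed by $G$ and this link.

## 4 Other Related Work

Committee selection with quotas was introduced independently by Celis et al. [4] and Bredereck et al. [2]. El Halabi et al. [8] and Mahabadi, Sarkar and Tarnawski [11] studied submodular perfect matching as a special case of fair submodular maximization. The multilinear relaxation has a polynomial integrality gap for it [8].

The earlier guarantee for arbitrary groups in Table 1 comes from two generic methods. One forces the best usable candidate into the committee. The other replaces the score by the square root of a linear function, as in Goemans et al. [9], and then uses weighted matching.

Chekuri et al. [6] proved that the bipartite problem is equivalent to directed submodular orienteering up to constant factors. They also ruled out a ratio $\omega(\log\log n/\log n)$, assuming the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. This lower bound applies to our problem too.

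Polynomial-time algorithms for orienteering lose a factor $n^\varepsilon$ (Rohwedder and Zenklusen [13]), $n^{o(1)}$ (Rohwedder [12]) and $O(\log n)$ (Belgi and Nutov [1]). The reduction of [6] does not cover nonbipartite graphs.

Our search in Section 6.1 is related to recursive greedy with bounded depth [3, 5, 13]. Ventura and Eisenbrand [16] studied the cone of Fact 4. Svensson and Tarnawski [15] used laminar families of tight cuts to pass from bipartite to general matching in a different problem.

## 5 Structural Results

### 5.1 Gauges from Alternating Distances

Choose some oriented edges of $M$ as *sources*. For $e\in M$, let $D(e)$ be the least cost of an arc in $G^\dagger$ that starts with a source, in its orientation, and ends with $e$, in either orientation.

**Lemma 7 (Distance gauges).** There is an absolute constant $C_0$ with the following property. Let $W$ be an arc of $G^\dagger$ of cost at most $B$, and let $R_0\ge C_0B\log n$. Then some gauge $\varphi$ satisfies:

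- $\|\varphi\|_B\le1$;
- $\varphi=0$ wherever $D\le B$;
- $\varphi=1$ on every subarc of $W$ whose first and last edges have $D>R_0$.

**Proof.** Let $X_R$ be the region $\{D\le R\}$. A *valley* of a system $Y$ at radius $R$ is an arc of $Y[X_R]$ that contains no end of $Y$. Its *width* is the cost of its links and of the two links of $Y$ leaving it. The width is at least $1$.

Let $e$ be an $M$-edge in a valley of width $c$. Extend the valley by its neighbouring $M$-edges on $Y$. Follow a cheapest arc from a source towards $e$ until it first traverses an $M$-edge of this extension, and then continue along $Y$. This reaches a neighbouring $M$-edge by an arc of cost at most $D(e)+c$. Hence $c>R-D(e)$.

Let $\omega(e)$ be the cost of the links of $Y$ that meet $e$. The sum of $\omega$ over a valley is at least its width. So the number of valleys at radius $R$ is at most
$$\sum_{e:\ 0\le R-D(e)<w(Y)}\frac{\omega(e)}{\max\{1,R-D(e)\}}.$$
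The integral of this over $R$ is $O(w(Y)\log n)$.

If $C_0$ is large, $W$ therefore has no valley at some radius $R_1\in[R_0/2,R_0]$. Let $\varphi$ be $(D-B)/(R_1-B)$, truncated to $[0,1]$. The last two properties follow.

At most $|\partial Y|$ links of $Y$ leave $X_R$, plus two for each valley. Averaging over $R\in[B,R_1]$ gives $\mathrm{var}_\varphi(Y)\le|\partial Y|+w(Y)/B$. ∎

### 5.2 Separating Part of a Window

The next lemma separates many sites from all but two pieces of a window. It will keep the number of ends bounded throughout the recursion.

**Lemma 8 (Separation).** There is an absolute constant $C_1$ with the following property. Let $W$ be a window for $S$ with $w(W)\le B$. Delete some links, including the virtual one, to cut $W$ into at most $H$ arcs, called *segments*. Suppose that one segment $I$ contains $S$, and that
$$\rho:=|S|\ge C_1H(1+B\log n/F).$$
Then there is a gauge $\chi$ with $\|\chi\|_B\le C_1H$ that equals $1$ on a subarc $J\subseteq I$ with at least $\rho/(C_1H)$ sites. Moreover, one of the following holds.

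- **(a)** $\chi=0$ on $W\setminus I$.
- **(b)** $\chi=0$ on $W\setminus W'$, where the arc $W'$ consists of a subarc of $I$ containing $J$, a new virtual link of cost $0$, and a subarc of one other segment. The set $S$ is sparse in $G$ together with the new link.

**Proof.** Put $\tau=\rho/(C H)$, where $C$ is a large absolute constant and $C_1$ is much larger than $C$. Then $\tau\ge1$, $F\tau\ge C_0B\log n$, and $\sigma:=w(W)/F\le B/F\le\tau$.

*The tree.* Give each edge of $G^\dagger$ the length $L(e)=w(e)/F-\mathbf 1_S(e)$. Add a *closing link* of length $\rho$ between every two vertices. A cycle without closing links is nonnegative by sparsity. A cycle with a closing link is nonnegative because there are only $\rho$ sites. Apply Fact 4(2).

Draw each edge of the graph as the path in $\mathcal T$ between its ends. An alternating path or cycle, or a portion $Q$ of one, then traces a walk in $\mathcal T$. For a point $x$ inside a tree edge, let $s_x(Q)$ be the number of times the walk crosses $x$ by a link, minus the number of times it does so by an $M$-edge. Only the base can be such an $M$-edge, so
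$$s_x(Q)\ge-1,\quad\text{and $s_x(Q)$ is odd exactly when $x$ separates the ends of the walk.}\tag{1}$$
Summing Fact 4(2) with alternating signs gives, for every cycle $Z$,
$$L(Z)=r(Z)+\int s_x(Z)\,dx.\tag{2}$$

Close $W$ into a cycle $\widehat W$ with a closing link. Its length is $\sigma$. By (1) and (2), the tree edges with $s_x(\widehat W)>0$ have total length at most $\sigma/2$. Contract them to obtain $\mathcal T'$. Then
$$\text{$\widehat W$ crosses each edge of $\mathcal T'$ either not at all, or once by its base and once by a link.}\tag{3}$$
Projections and closed balls below refer to $\mathcal T'$.

*Ramps.* Take a path of length $\tau$ in $\mathcal T'$. Project every vertex onto it and scale the position to $[0,1]$, in either direction. Give each $M$-edge the smaller of the values at its ends. We call this gauge a *ramp*.

To bound its norm, close each arc of a system $Y$ with a closing link. By (2), the average number of links of $Y$ crossing a point of the path is at most $1+(\rho|\partial Y|+w(Y)/F)/\tau$. Equalizing the values on $M$-edges adds at most $1$ to the variation, since each point has one base. Thus every ramp has norm $O(H)$.

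*Choosing a subarc.* Let $\Gamma$ be the tree path between the ends of $I$, ordered from the first end to the last. By (3), the projection onto $\Gamma$ is nondecreasing along $I$ and nonincreasing along the rest of $\widehat W$.

Cut $I$ into three arcs with at least $\rho/4$ sites each. Mark on $\Gamma$ the projections of their ends and of all segment ends. The points at distance $\tau$ from a mark divide $\Gamma$ into $O(H)$ intervals. Hence some subarc $I_1$ of the middle third has $\Omega(\rho/H)$ sites and projects into one interval. This interval either is at distance at least $\tau$ from every mark, or lies within $\tau$ of one mark.

*Case 1: the interval is far from the marks.* Let $z<z'$ be the consecutive marks around it. Let $\chi$ be the minimum of a ramp rising from $z$ to $z+\tau$ and a ramp falling from $z'-\tau$ to $z'$. Put $J=I_1$.

The vertices of $W\setminus I$ that project into $(z,z')$ are consecutive and include no segment end. So they lie in one segment $I'$. If there are none, (a) holds. Otherwise we may assume, by symmetry, that $I'$ follows $I$ on $W$.

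Between $J$ and these vertices, take the maximal subarc whose vertices all project to $z'$ or beyond. It contains the last third of $I$. Extend it by its two neighbouring links to a path $O$, from $u\in I$ to $v\in I'$.

The path from $u$ to $v$ in $\mathcal T'$ lies in the union of three sets: the drawings of the $M$-edges at $u$ and at $v$, and the part of the tree projecting strictly below $z'$. No $M$-edge of $O$ crosses a tree edge in these sets.

By (1), we therefore have $s_x(O)\ge1$ between $u$ and $v$, except on contracted edges, where $s_x(O)\ge-1$. Elsewhere $s_x(O)\ge0$. Since $L(O)=\pi(u)+\pi(v)+r(O)+\int s_x(O)\,dx$, we get
$$\pi(u)+\pi(v)+\mathrm{dist}(u,v)\le L(O)+\sigma\le2\sigma-\rho/4<0.$$
The dual solution stays feasible when we add a link $uv$ of length $0$. By (2), $S$ stays sparse. Joining $I$ up to $u$ with $I'$ from $v$ onwards gives (b).

In the remaining cases $I_1$ projects within $\tau$ of a mark $z$. Since $C$ is large, we can cut $I_1$ into $27$ blocks with at least $30\tau$ sites each. By (3), only one link of $\widehat W$ leaves each component of the complement of a ball. Consequently:

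> (4) A subarc of $W$ whose $M$-edges all avoid a ball has its vertices in at most two components of the complement of that ball.

*Case 2: in some block, no $M$-edge meets the ball of radius $2\tau$ about $z$.* By (3) and (4), a subarc $J$ of this block with at least $14\tau$ sites lies in one component outside the ball.

Cons the path from $z$ to that component. Its portion between distances $\tau$ and $2\tau$ lies off $\Gamma$. The arc $I$ crosses each tree edge of this portion twice, so by (3) only vertices of $I$ lie beyond any such edge. A ramp rising along this portion gives (a).

*Case 3: every block has an $M$-edge meeting that ball.* Choose one such edge from every other block, $14$ in all.

Call an $M$-edge $e$ *near* if it meets the ball of radius $3\tau$ about $z$. Fix a point $z_e$ of its drawing in $\mathcal T$ that maps into this ball. When $e$ is oriented towards its end $v$, put
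$$\mathrm{val}(e)=\pi(v)+\mathrm{dist}(z_e,v).$$
Reversing $e$ negates its value.

Let $Q$ be an arc from a near edge $e$ to a near edge $e'$, both oriented along $Q$. Let $Q^\circ$ be its walk from $z_e$ to $z_{e'}$. Summing as before gives
$$\mathrm{val}(e')-\mathrm{val}(e)=-L(Q)+r(Q)+\int s_x(Q^\circ)\,dx.$$
By (1), the last two terms sum to at least $-\mathrm{dist}(z_e,z_{e'})\ge-7\tau$. If $Q\subseteq W$, they sum to at most $\sigma+7\tau$, by (2) and the same bound for the rest of $\widehat W$. Hence
$$\mathrm{val}(e')\ge\mathrm{val}(e)-8\tau\quad\text{if }w(Q)\le F\tau,\tag{5}$$
$$\bigl|\mathrm{val}(e')-\mathrm{val}(e)-|Q\cap S|\bigr|\le8\tau\quad\text{if }Q\subseteq W.\tag{6}$$

Along $W$, the values of the $14$ chosen edges increase in steps of at least $22\tau$. After reversing $W$ if necessary, seven of them, $e_1,\dots,e_7$, have values $0\le\theta_1<\dots<\theta_7$. Let $e^0$ and $e^-$ be the first and last near edges of $W$ before $I$, if there are any. We apply Lemma 7 with $R_0=F\tau$.

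- Suppose $e^-$ does not exist, or $\mathrm{val}(e^-)<-\theta_4$. Use $e_3$ forwards as a source, and also $e^-$ backwards if it exists. By (5), both $e_1$ and $e_2$ have $D>R_0$. Take the resulting gauge, and let $J$ be the subarc strictly between $e_1$ and $e_2$.
- Otherwise, (6) shows that $e^0$ and $e^-$ have absolute value at most $\theta_4+8\tau<\theta_5-8\tau$. By (5), the gauge with source $e_7$ forwards is $1$ from $e_5$ to $e_6$. The gauge with source $e_5$ forwards is $1$ from $e^0$ to $e^-$, and is $0$ from $e_5$ onwards. Take the minimum of the first gauge and one minus the second. Let $J$ be the subarc strictly between $e_5$ and $e_6$.

In both cases the gauge is $1$ on $J$, which contains a whole block. It is $0$ after $I$ and from $e^0$ to $e^-$.

At most two subarcs before $I$ remain, and neither has a near edge. By (4), they lie in at most four components outside the ball of radius $3\tau$. For each component, take the minimum with a ramp that falls towards it between radii $2\tau$ and $3\tau$.

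These ramps are $1$ on $J$. Indeed, $\widehat W$ visits each component outside the ball of radius $2\tau$ during a single interval, and both edges bounding $J$ meet that ball. So a component visited before $I$ is not visited by $J$. This gives (a). ∎

### 5.3 Splitting without Inheriting Regions

Let $t$ be a large constant divisible by $8$. Put $K=\lceil3C_1\rceil$, $D_t=\lceil C_2\log t\rceil$ for a large absolute constant $C_2$, and $H=100KD_t$.

For every integer $1\le B\le n^2$ and all disjoint $A_0,A_1\subseteq M$ of size at most $18K$, compute a gauge of least $\|\cdot\|_B$ that is $0$ on $A_0$ and $1$ on $A_1$. Call these gauges *listed*. A *cell* is an intersection of at most $D_t$ upper or lower level sets of listed gauges. The set $V$ is also a cell.

**Definition 9 (States).** A *state* $(X,T,B)$ consists of a cell $X$, a set $T\subseteq X$ of at most $2H$ vertices, and an integer budget $1\le B\le n^2$. A *route* for the state is a system in $G[X]$ with ends $T$ and cost at most $B$.

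A *witness* for the state consists of:

- a route $\Pi$ with no cycles and cost exactly $B$;
- a subarc $I$ of $\Pi$ and a set $S\subseteq I$ of sites;
- a window $W\supseteq\Pi$ for $S$;
- a gauge $\psi$ with $\|\psi\|_B\le H^3$ that is $1$ on $I$ and $0$ outside $X$.

There are $n^{O(\log t)}$ states, and we can enumerate them. Witnesses are used only in the analysis.

**Lemma 10 (Splitting).** There are constants $\kappa=O(\log^3t)$ and $C_t$ with the following property. If a state has a witness with $|S|\ge C_t(1+w(W)\log n/F)$, then there are $t$ child states, with witnesses, such that:

1. Their site sets $S_i$ are disjoint subsets of $S$, and $|S_i|\ge|S|/(\kappa t)$, $B_i\le B/t$ and $w(W_i)\le B$.
2. Given any cycle-free routes for any subfamily of the children, some route of the parent contains all but at most $t/4$ of them.

**Proof.** *Step 1: reduce to two arcs.* Cut $W$ at its virtual link and at the ends of $I$ and of $\Pi$. Each of the $O(H)$ segments is contained in $\Pi$ or is disjoint from it. Apply Lemma 8, with budget $w(W)$, to get $\chi$ and $J$.

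If (b) holds and the other segment lies in $\Pi$, take the window $W'$ given there. Otherwise put $W'=I$. Let $\Pi'\subseteq\Pi$ be $W'$ without its virtual link, so $\Pi'$ has at most two arcs.

Put $\Phi=\min(\chi,\psi)$. Then $\|\Phi\|_B=O(H^3)$ and $\Phi=1$ on $J$. Also $\Phi$ vanishes outside $X$ and at the vertices of $\Pi$ outside $\Pi'$.

*Step 2: bisect the sites.* Let $S_J$ be the sites of $J$, and put $q=8t$. Consider any $S'\subseteq S_J$ with $|S'|>|S_J|/q$.

Cut $J$ into three arcs, each containing at least a quarter of $S'$. Apply Lemma 8 to the window $J$, with budget $B$ and with the part of $S'$ in the first arc. We obtain a gauge of norm at most $K$ that is $1$ on one subarc and $0$ on another. Each of these subarcs contains an absolute constant fraction of $S'$.

In each of the two subarcs, choose $17K+1$ edges of $M$ so that every gap between consecutive chosen edges contains at least $c|S'|$ sites of $S'$. Here $c>0$ is absolute. The listed gauge $\varphi$ for these two sets of edges has norm at most $K$, so $\mathrm{var}_\varphi(J)\le4K$. At most $16K$ gaps have variation $1/4$ or more. Thus $\varphi>3/4$ throughout one gap, and $\varphi<1/4$ throughout another.

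Put $\delta=1/(50D_t)$ and choose $\theta$ uniformly in $[1/3,2/3]$. Discard a site unless both its ends have $\varphi\ge\theta+\delta$, or both have $\varphi\le\theta-\delta$.

Since $\mathrm{var}_\varphi(\Pi')\le6K$, the expected number of links of $\Pi'$ crossing level $\theta$ is at most $18K$. The expected number of discarded sites is at most $6\delta|S'|+18K\le7\delta|S'|$. Fix $\theta$ so that these numbers are at most $54K$ and $21\delta|S'|$, and so that $\theta$ is not a value of $\varphi$. Each side keeps at least $c|S'|$ sites.

Start with the cell $V$ and the sites $S_J$. Bisect each cell in this way until it has at most $|S_J|/q$ remaining sites. The depth is at most $D_t$, so at least half of $S_J$ survives.

We obtain a partition of $V$ into $N\ge q/2=4t$ cells $X_i$. Each has at least $c|S_J|/q$ sites, and each $\Pi'[X_i]$ has at most $2+54KD_t\le H$ arcs.

Let $\mu_i$ be the minimum of the functions $\pm(\varphi-\theta)$ defining $X_i$, with signs chosen to be positive on $X_i$. Let $\psi_i$ be $2\mu_i/\delta$, truncated to $[0,1]$. It vanishes outside $X_i$ and has norm at most $2KD_t/\delta\le H^3$.

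The surviving sites of $X_i$ have $\mu_i\ge\delta$, and $\mu_i$ varies by at most $4KD_t$ along $J$. So these sites lie in $O(D_t^2)$ maximal subarcs of $J$ on which $\mu_i\ge\delta/2$. Let $I_i$ be the subarc containing most of them, and let $S_i$ be those it contains. Then $\psi_i=1$ on $I_i$, and $|S_i|\ge|S|/(\kappa t)$ with $\kappa=O(\log^3t)$.

*Step 3: choose the children.* Put $\eta=1/(20H)$ and choose $\xi$ uniformly in $(0,1/2)$. Call $X_i$ *good* if each arc of $\Pi'[X_i]$ has either $\Phi>\xi+\eta$ throughout or $\Phi<\xi$ throughout.

The expected number of cells that are not good is at most
$$2\,\mathrm{var}_\Phi(\Pi')+2NH\eta\le O(H^3)+N/10\le N/8.$$
The expected number of links of $\Pi'$ crossing level $\xi$ is $O(H^3)$. So we can fix $\xi$ such that at least $2t$ cells are good and the system $\Pi^\xi=\Pi[\{\Phi>\xi\}]\subseteq\Pi'$ has $O(H^3)$ arcs.

Put $\Pi_i=\Pi^\xi[X_i]$. Choose $t$ good cells with $w(\Pi_i)\le B/t$. The children are $(X_i,\partial\Pi_i,w(\Pi_i))$, with witnesses $(\Pi_i,I_i,S_i,W',\psi_i)$. This proves property 1.

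*Step 4: combine arbitrary routes.* Let $Y_i$ be the given routes. Replace the corresponding $\Pi_i$ by $Y_i$ in $\Pi^\xi$. The cells are disjoint, so the result is a system. It has $O(H^3)$ ends and cost at most $B$, so its $\Phi$-variation is $O(H^6)$.

Every end of $Y_i$ has $\Phi>\xi+\eta$, and $Y_i$ has no cycles. If $Y_i$ leaves $\{\Phi>\xi\}$, it therefore contributes at least $\eta$ to the variation. This happens for at most $O(H^7)\le t/4$ of the routes.

The other routes lie in $X$ and avoid every vertex of $\Pi$ outside $\Pi^\xi$. Making only their replacements in $\Pi$ gives the required route of the parent. ∎

### 5.4 Opening a Cycle

To start the recursion, we need a small part of a cycle that can be replaced freely. Call a region $X$ and a set of ends $T$ *free* for a cycle $C$ if the following holds. For every system $Y$ in $G[X]$ with ends $T$, and every set $A$ of its links, some cycle $Z$ of $G$ satisfies
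$$\frac{|Z\cap A|}{w(Z)}\ge\frac{|A|}{2w(C)+w(Y)}.$$
We say that $X$ *isolates* $C[X]$. The pair $(X,\partial C[X])$ is always free, because replacing $C[X]$ by $Y$ gives disjoint cycles.

**Lemma 11 (Opening).** Fix $\varepsilon>0$ and let $n$ be large. In polynomial time we can list pairs $(X,T)$ with the following property. For every cycle $C$ with $r\ge n^{2\varepsilon}$ marked links, some listed pair is free for $C$ and has a system $\Pi\subseteq C[X]$ with ends $T$ such that:

- $\Pi$ has one or two arcs, and $\Pi=C[X]$ if it has two;
- one arc of $\Pi$ has at least $s=\lceil r/(n^\varepsilon\log^2n)\rceil$ marked links;
- $w(\Pi)=O(w(C)\,n^{-\varepsilon}\log n)$.

**Proof.** *The list.* For disjoint sets $A,A'$ of four vertices each, let $\mathcal U(A,A')$ consist of the sets $U\supseteq A$ that avoid $A'$ and are left by exactly one edge of $M$. Consider the linear program
$$\min\{w\cdot d:\ d\text{ is in the cone of Fact 4},\ \ d(\delta(U))\ge2\text{ for all }U\in\mathcal U(A,A')\}.$$
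Its constraints can be separated by minimum cuts, after fixing the leaving $M$-edge. The ellipsoid method [10] gives a polynomial-size subfamily of $\mathcal U(A,A')$ with the same optimal value, possibly infinite.

The number $d_C(\delta(U))$ is even and nonnegative. So one of the following holds:

- **(α)** some $U$ in the subfamily has $d_C(\delta(U))=0$;
- **(β)** the full program has a solution $d'$ of cost at most $w(C)$.

For each $U$ in each subfamily, remove the ends of its leaving $M$-edge from $U$ and from $V\setminus U$. Call the two resulting regions *basic*. Single edges of $M$ are basic too. We list all Boolean combinations $X$ of at most six basic regions, with all $T\subseteq X$ of size at most four.

*One block.* A *block* is a subarc of $C$ made of three consecutive arcs, each with at least $s$ marked links. Partition $C$ cyclically into nonempty arcs $J_1,P_1,J_2,P_2$ such that:

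- $J_1$ contains the first edge of the block, and $J_2$ contains its last edge;
- $P_1$ contains the middle third of the block;
- each $J_i$ is isolated by a basic region $X_i$.

Single edges give such a partition. Choose one that maximizes $|J_1|+|J_2|$. Let $A$ and $A'$ be the endpoints of the two links leaving $J_1$ and $J_2$, respectively.

Suppose (β) holds. We claim that $(V\setminus(X_1\cup X_2),\partial P_1)$ is free. Replacing $P_1$ by a system $Y$ gives a closed alternating walk and some cycles, with total vector $d=d_C-d_{P_1}+d_Y$.

Consider a cut with exactly one $M$-edge. The walk crosses it an even number of times and uses that edge at most twice. So $d$ can be negative on the cut only if the arc of $Y$ and $P_2$ both use that edge and no link of the walk crosses. In that event the value is at least $-2$, and the cut separates $A$ from $A'$. Thus $d+d'$ lies in the cone. Its cost is at most $2w(C)+w(Y)$, and it is at least $1$ on the links of $Y$. Decomposing it into cycles proves the claim.

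Suppose instead that (α) holds. Then $C$ crosses $U$ once inside $P_1$ and once inside $P_2$. One crossing is an $M$-edge and the other is a link. The two basic regions of $U$ therefore isolate disjoint arcs $J_1'\supsetneq J_1$ and $J_2'\supsetneq J_2$. Either extension leaves $P_1$ and $P_2$ nonempty.

By maximality, both extensions meet the middle third. So $J_1'$ contains the first third and avoids the last. We call its two boundary links a *chord*. One of them is inside the block and the other is outside. Each side of the chord is isolated by a basic region or its complement.

*Many blocks.* Choose $N=\lceil n^\varepsilon\rceil$ disjoint *stretches* of $C$, each made of $\lceil C'\log n\rceil$ consecutive blocks, where $C'$ is a large absolute constant. At least $N/2$ stretches cost at most $2w(C)/N$. Consider only those.

We are done if one of their blocks satisfies (β). We are also done if a chord has both links inside its stretch, since one side of it is then a suitable arc. Assume that neither happens.

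Lay $C$ on a circle of circumference $w(C)$, with each link occupying an interval equal to its cost. Within a stretch, let $a_i$ and $b_i$ be the midpoints of the inner and outer links of the $i$th chord.

Take the side of chord $i$ that follows $a_i$, and subtract the corresponding side of chord $i+2$. The resulting region isolates the arc from $a_i$ to $a_{i+2}$, which contains block $i+1$. If $b_{i+2}$ precedes $b_i$, the region also contains the *partner* arc between them. If there is no partner, we are done. So assume that $b_1,b_3,b_5,\dots$ move strictly backwards.

The distance from the stretch forwards to $b_i$ decreases with odd $i$. The distance from $b_i$ forwards to the stretch increases. Both lie in $[1/2,n^2]$. As $C'$ is large, at some step each changes by a factor of at most $1.2$. Choose such a step in every stretch. If its partner has length $x$, then the partner is at distance at least $5x$ from the stretch, in both directions.

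If some chosen partner has length at most $5(2\log_2n+1)w(C)/N$, we are done with two arcs. Otherwise, group the partners by length, within factors of two. Some group has total length greater than $2w(C)$, so three of its partners share a point.

One of these three is covered by the other two. Those two are too short to reach its stretch. Subtracting their regions from its region therefore isolates just the arc inside its stretch. This uses six basic regions and completes the proof. ∎

## 6 Algorithmic Results

### 6.1 Searching the States

Let $\hat g$ be a monotone submodular function on links, with $\hat g(\emptyset)=0$ and all singleton values at most $1$. Write $\hat g(A\mid R)=\hat g(A\cup R)-\hat g(R)$.

Fix a root state with budget $B$, an integer $d\ge1$ with $t^d\le n$, and a multiple $h$ of $d$. A *level-$j$ state* is a state with budget at most $Bt^{j-h}$. Put $s_j=(t/8)^j$.

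A *certificate* is a complete $t$-ary tree of height $h$ with the following properties.

- Its nodes at height $j$ are labelled by level-$j$ states, and its root by the root state.
- Lemma 10(2) holds at every inner node.
- Each leaf has a set of exactly $\rho_0\ge4t^d$ links lying on one route of its state.
- These sets are disjoint, and $\hat g(A)=|A|$ for every subset $A$ of their union.

**Lemma 12 (Search).** There is an algorithm running in time $n^{O_t(1+h/d)}$ that, whenever a certificate exists, returns a set $A$ of links with $\hat g(A')\ge|A'|/2$ for all $A'\subseteq A$. Moreover, either $|A|=s_h$ and $A$ lies on a route of the root, or some cycle has $|Z\cap A|/w(Z)\ge s_h/B$.

**Proof.** The following procedure seeks a cycle-free route with $s_j$ marked links. Each marked link must have marginal value at least $1/2$ with respect to $R$ and the marked links before it.

**Algorithm Find(state, $j$, $R$).**

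1. If $j=0$, look for a route containing a link $e$ with $\hat g(\{e\}\mid R)\ge1/2$. Fail if there is none. If $e$ lies on a cycle of the route, halt the entire search with $A=\{e\}$. Otherwise mark $e$, delete the cycles and return.
2. If $j>0$, a *rule* consists of a state and $t/2$ states one level below it. Initially all states and rules are available in this call. By dynamic programming, find a $(t/2)$-ary tree of depth $d$ below the given state that uses only available states and rules. Fail if there is none.
3. Call Find on the leaves of this tree in turn, adding the marks of the earlier leaves to $R$. If a call fails, make its state unavailable at level $j-d$, discard these marks, and choose a new tree.
4. Process the inner nodes from the bottom up. At a node of level $i$, look for a route containing the marks of some $t/4$ of its children. If there is none, make this rule unavailable, discard the marks, and choose a new tree. Otherwise the route carries $2s_i$ marks. If at least $s_i$ of them lie on cycles, halt the entire search with those marks. If not, delete the cycles and keep $s_i$ marks.
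5. Return the route at the top of the tree.

We run Find on the root with $R=\emptyset$. Each restart removes one of $n^{O_t(1)}$ states or rules, and the recursion has depth $h/d$. This gives the running time.

Submodularity gives $\hat g(A')\ge|A'|/2$. If the search halts at level $i$, some cycle has ratio at least $s_i/(Bt^{i-h})\ge s_h/B$. It remains to show that the root call does not fail.

For a certificate node $\nu$ at height $j$, let $S_\nu$ be the $\rho_0t^j$ links at its leaves. Define
$$\mathrm{def}(\nu,R)=|S_\nu|-\hat g(S_\nu\mid R)\ge0.$$
By subadditivity, the deficiencies of the children sum to at most that of the parent. Adding one link to $R$ raises a deficiency by at most one.

We prove by induction, for multiples $j$ of $d$, that Find does not fail on the state of $\nu$ if
$$\mathrm{def}(\nu,R)\le\tfrac12\,4^{-j}|S_\nu|.\tag{7}$$
For $j=0$, some link of $S_\nu$ has marginal value at least $1/2$, so Step 1 does not fail.

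For $j>0$, call a descendant $\nu'$ at distance $i$ *usable* if
$$\mathrm{def}(\nu',R)\le\tfrac12\,2^i4^{-j}|S_{\nu'}|.$$
At least half the children of a usable node are usable. So the usable nodes contain a $(t/2)$-ary tree of depth $d$. Its rules never fail, by Lemma 10(2).

Each leaf $\nu'$ of this tree has deficiency at most $\frac14\,4^{-(j-d)}|S_{\nu'}|$. The number of links that Step 3 adds to $R$ is at most
$$t^d(t/8)^{j-d}\le\tfrac14\,4^{-(j-d)}|S_{\nu'}|.$$
Thus (7) holds in every call on the state of $\nu'$, and these calls never fail either.

This tree always remains available, which proves the claim. Finally, the root has deficiency zero. ∎

### 6.2 Finding a Dense Cycle

**Theorem 13 (Dense cycles).** Let $g$ be a monotone submodular function on links with $g(\emptyset)=0$, and let links have integer costs in $[1,2n]$. For fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a cycle whose ratio $g(Z)/w(Z)$ is at least $n^{-\varepsilon}$ times the maximum, provided a cycle exists.

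**Proof.** We prove the bound $n^{-8\varepsilon}$ for $\varepsilon\le1/10$, which suffices. Graphs of bounded size are solved by enumeration. Choose $t$ so large that $8\kappa\le t^{\varepsilon^2/4}$, and put $d=\lfloor\varepsilon\log_tn\rfloor$.

**Algorithm DenseCycle.**

1. For every positive $u=g(\{e\})/2^i$, with $e$ a link and $0\le i\le2\log_2n+1$, define
$$\hat g(A)=\min_{A'\subseteq A}\bigl(g(A')/u+|A\setminus A'|\bigr).$$
This standard truncation is monotone and submodular, is at most $g/u$, and has singleton values at most $1$. It is evaluated by submodular minimization [14].
2. For each such $u$, each pair $(X,T)$ listed in the proof of Lemma 11, each $B\le n^2$, and each multiple $h\le\log_tn$ of $d$, run Lemma 12 in the graph $G[X]$ with root $(X,T,B)$.
3. For every returned set $A$, and every singleton $A$, compute a cycle of $G$ maximizing $|Z\cap A|/w(Z)$. Output the cycle with the best ratio $g/w$.

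Since $h/d=O(1/\varepsilon)$, the running time is polynomial.

*Choosing the scale.* Let $Z^*$ be an optimal cycle. Compute the marginal values of its links in any fixed order. For some $j$, the $j$th largest is at least $g(Z^*)/(j(1+\ln n))$. So, for one of the tested values $u$, there is a set $S_0$ of links of $Z^*$ with
$$u|S_0|\ge\frac{g(Z^*)}{2(1+\ln n)},\qquad \hat g(A)=|A|\quad\text{for all }A\subseteq S_0.$$

Choose a cycle $C$ maximizing $|C\cap S_0|^{1-\varepsilon}/w(C)$. Put $r=|C\cap S_0|$ and $\lambda=r/w(C)\le1$. Then $\lambda\ge n^{-\varepsilon}|S_0|/w(Z^*)$.

By the choice of $C$, every cycle $Z$ and every $S'\subseteq Z\cap S_0$ satisfy $|S'|\le\lambda\,w(Z)(|S'|/r)^\varepsilon$. Consequently,
$$\text{every }S\subseteq S_0\text{ with }|S|\le rn^{-\varepsilon}\text{ is sparse in }G\text{ for }F_2=n^{\varepsilon^2}/\lambda.\tag{8}$$

We show that Step 3 finds a cycle with
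$$g(Z)/w(Z)\ge u\lambda/(6n^{6\varepsilon}).\tag{9}$$
This implies the theorem for large $n$. If $r\le n^{6\varepsilon}$, a singleton from $C\cap S_0$ gives (9). So assume $r>n^{6\varepsilon}$.

*A witness for the root.* Apply Lemma 11 to $C$, with the links of $C\cap S_0$ marked. Let $S$ consist of $s$ marked links in one arc $I$ of $\Pi$. Then $w(\Pi)=O(s\log^3n/\lambda)$.

We now work in $G[X]$, with $\psi\equiv1$. If $\Pi$ has one arc, take $W=\Pi$ and $F=F_2$.

If $\Pi$ has two arcs, choose an end of each such that the two ends are joined by a part of $C$ outside $X$. Join them by a virtual link of cost $\lceil s/\lambda\rceil$. Put $F_1=n^{\varepsilon^2/2}/\lambda$. If $S$ is sparse for $F_1$ in $G[X]$ with this link, use the resulting window and $F=F_1$.

Otherwise some cycle $Z$ has $w(Z)<F_1|Z\cap S|$. By (8), it uses the virtual link, so $|Z\cap S|>sn^{-\varepsilon^2/2}$. Deleting that link leaves an arc in $G[X]$ of cost at most $F_1s\le w(C)$. Its two ends form a listed pair with $X$. This pair is free, because the outside part of $C$ closes any route. Use this arc as $\Pi=I=W$, with sites $Z\cap S$ and $F=F_2$.

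In every case we have a free root state with budget $B\le w(C)$. Its witness has $\rho$ sites, where
$$\rho\ge rn^{-2\varepsilon},\qquad w(W)/F=O(\rho\,n^{-\varepsilon^2/2}\log^3n).$$

*A certificate.* Let $h$ be the largest multiple of $d$ with $\rho/(\kappa t)^h\ge4n^\varepsilon$. Since $t^h\le n$, we have $(8\kappa)^h\le n^{\varepsilon^2/4}$.

Apply Lemma 10 recursively for $h$ levels. At depth $i$, each witness has at least $\rho/(\kappa t)^i\ge4n^\varepsilon$ sites, and its window costs at most $w(W)/t^{i-1}$. Its window cost times $\log n/F$, divided by its number of sites, is therefore
$$O(t\kappa^hn^{-\varepsilon^2/2}\log^4n)=o(1).$$
So the hypothesis of Lemma 10 holds at every node. Keeping $\rho_0=\lceil4n^\varepsilon\rceil$ sites at each leaf gives a certificate.

By the choice of $h$,
$$s_h=\frac{(\kappa t)^h}{(8\kappa)^h}\ge\frac{\rho}{4n^\varepsilon(\kappa t)^d\,n^{\varepsilon^2/4}}\ge\rho\,n^{-4\varepsilon}\ge r\,n^{-6\varepsilon}.$$

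Let $A$ be the set returned by Lemma 12. The root is free, so in either outcome some cycle has
$$|Z\cap A|/w(Z)\ge s_h/(3w(C)).$$
Every cycle satisfies $g(Z)\ge u|Z\cap A|/2$, and (9) follows. ∎

### 6.3 From Cycles to Committees

**Proof of Theorem 2.** We use the local search approach of [6]. Subtracting $f(\emptyset)$, assume that the objective $f$ is normalized.

Start with a perfect matching $M$ containing the most valuable edge that lies in any perfect matching. Then $f(M)\ge OPT/n$, and we may assume $f(M)>0$.

In each round, order $M$ and let $a(e)$ be the marginal value of $e$ in this order. Write $a_v$ for the value of the $M$-edge at $v$. Put $g=f(\cdot\mid M)$, $\gamma=f(M)/n$, and
$$w(uv)=2+\bigl\lfloor(a_u+a_v)/(2\gamma)\bigr\rfloor\le n+2.$$
Every cycle satisfies $\gamma w(Z)\ge a(Z\cap M)+\gamma$. By submodularity,
$$f(M\triangle Z)\ge f(M)-a(Z\cap M)+g(Z).$$

Run Theorem 13 with $\varepsilon/2$. If its cycle has $g(Z)\ge\gamma w(Z)$, replace $M$ by $M\triangle Z$. This multiplies $f(M)$ by at least $1+1/n$, so it happens $O(n\log n)$ times.

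When we stop, every cycle has $g(Z)\le n^{\varepsilon/2}\gamma w(Z)$. The cycles in the symmetric difference of $M$ and an optimal matching have total cost at most $2n$. Summing over them gives
$$OPT-f(M)\le2n^{\varepsilon/2}f(M).$$
This proves the theorem for large $n$. Bounded $n$ is handled by enumeration. ∎

**Proof of Theorem 1.** The reduction is a variant of the one used in [4] for linear scores. Add private groups with quotas $[0,1]$ until every candidate is in exactly two groups. Replace $u_i$ by $\min\{u_i,|P_i|\}$. Report infeasibility if some $\ell_i>u_i$ or if $\sum_iu_i<2k$.

Build a graph as follows.

- Group $i$ has $u_i$ seat vertices, of which $u_i-\ell_i$ are optional.
- Candidate $c$ has two adjacent vertices $c_1,c_2$. The vertex $c_j$ is also adjacent to all seats of the $j$th group of $c$.
- There are $\sum_iu_i-2k$ dummy vertices, each adjacent to all optional seats.

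In a perfect matching, a candidate's vertices are matched either to each other or both to seats. Exactly $k$ candidates take seats, and they meet every quota. Conversely, every feasible committee arises this way.

Give an edge set the score of the candidates $c$ for which it contains an edge from $c_1$ to a seat. This function is nonnegative, monotone and submodular. The graph has $O(m)$ vertices, so Theorem 2 with $\varepsilon/2$ gives the result for large $m$. Bounded $m$ is handled by enumeration. ∎

## 7 Conclusion

With at most two groups per candidate, exact quotas can be met in polynomial time while losing only an arbitrarily small power of $m$ in the score. The groups need not form two partitions.

This does not determine the best polynomial-time ratio. For two partitions the loss is logarithmic, while our argument loses a constant factor at each level of the recursion. Whether arbitrary groups with $\Delta=2$ admit a polylogarithmic loss in polynomial time remains open.

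## References

1. A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
2. R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner and P. Skowron. Multiwinner elections with diversity constraints. *AAAI*, 2018.
3. G. Călinescu and A. Zelikovsky. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 2005.
4. L. E. Celis, L. Huang and N. K. Vishnoi. Multiwinner voting with fairness constraints. *IJCAI*, 2018. arXiv:1710.10057.
5. C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.
6. C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
7. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 1965.
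8. M. El Halabi, J. Tarnawski, A. Norouzi-Fard and T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. *AISTATS*, 2024.
9. M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. S. Mahabadi, S. Sarkar and J. Tarnawski. Improved algorithms for fair matroid submodular maximization. arXiv:2601.09860, 2026.
12. L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
13. L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
14. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
15. O. Svensson and J. Tarnawski. The matching problem in general graphs is in quasi-NC. *FOCS*, 2017.
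16. P. Ventura and F. Eisenbrand. A compact linear program for testing optimality of perfect matchings. *Operations Research Letters*, 2003.
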